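# Conditions for convergence to a point in passive nonautonomous discontinuous feedback loops: Application to Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The passivity theorem for nonautonomous discontinuous systems shows that the state approaches the set where dissipation vanishes. This paper gives conditions under which a bounded solution converges to one point of that set. The plant has relative degree one with a positive definite high-frequency gain. At its rest points it is shifted passive and has a single-valued limit drift. It cannot move without dissipation when some of its channels are locked and the others are free. The feedback consists of finitely many scalar channels, each returning a finite amount of energy. It may be time-varying, discontinuous and nonmonotone, and also unbounded if the input matrix is constant. For port-Hamiltonian plants with constant matrices and an analytic, radially unbounded energy with positive definite Hessian, the locking condition is necessary and sufficient for convergence under all channelwise dissipative feedbacks. For linear plants it becomes a test on imaginary zeros. Finally, for positive definite inertia, stiffness and viscosity matrices, the accumulated slip is finite under every componentwise dissipative friction law if and only if the inertia matrix is diagonal.

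## 1 Introduction

An energy balance shows that a mechanical system with friction slows down. It does not show that the system stops anywhere. Friction creates a continuum of rest positions, and a velocity that tends to zero may still carry the state along this continuum forever. Deciding when this drift is impossible is the purpose of this work.

Gutiérrez-Oribio, Stefanou and Plestan [1] extended the classical feedback theorem [2, Chapter 6] to nonautonomous systems with set-valued right-hand side. They conclude that the state approaches the zero set $E$ of the dissipation rate. Their proof rests on invariance-like principles [3,4,5]. Finogenko's limit inclusions locate the limit set more precisely [5,6], also for time-dependent Coulomb friction [7], but the general conclusion is again attraction to a set. Recent passivity results for Lur'e inclusions concern asymptotic, finite-time or input-to-state stability of the origin [8,9].

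Convergence to one point of a continuum is usually obtained from further structure. Semistability tests use nontangency, a bound on arc length, or Lyapunov stability of the equilibria [10,11,12,13]. Equilibrium-independent passivity asks both subsystems to be passive relative to the steady state [14,15]. Finite length and finite-time stopping are known for a fixed convex dry friction [16,17]. Such structure is lost when the friction coefficients vary freely and may vanish, as they can under fluid injection. Arbitrary time variation has been treated for consensus dynamics [18], products of projections [19] and polytopic linear inclusions [20].

The main theorem below contains the theorem of [1] and, under additional hypotheses, strengthens its conclusion to convergence to a point. Its central estimate concerns a feedback that is dissipative only relative to the origin, channel by channel. Under a relative degree condition and a locking condition on the plant, such a feedback also exchanges only finite energy relative to a limit point, while the state is near that point. This holds wherever the limit drift is single-valued. Shifted passivity is therefore needed for the plant alone. To my knowledge this estimate, the exact criterion of Section 4 and the characterization of finite slip in Section 5 are new.

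Section 2 fixes the notation and recalls the theorem of [1]. Section 3 proves the main theorem. Section 4 treats port-Hamiltonian and linear plants, and Section 5 treats the accumulated slip. Section 6 shows by examples that the hypotheses of [1] alone do not give convergence. Section 7 concludes.

## 2 Preliminaries

The Euclidean norm is $\|\cdot\|$, the Jacobian of $h$ is $h'$, and $\operatorname{sign}(0)=[-1,1]$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Closed-loop solutions are defined on $[t_0,\infty)$. The $\omega$-limit set of a solution is denoted by $\Omega$.

The negative feedback connection of $H_1$ and $H_2$, with zero external inputs, is $e_1=-y_2$, $e_2=y_1$. Throughout, both systems are passive:
$$e_i^Ty_i\ge \dot V_i+\varphi_i(x),\qquad i=1,2. \tag{1}$$
Here $\varphi_i\ge0$ is continuous on a domain $D\subset\mathbb R^n$. The storage $V_i\ge0$ is locally absolutely continuous along solutions, as happens when $V_i(x,t)$ is locally Lipschitz. Put $W=\varphi_1+\varphi_2$ and $E=\{x\in D: W(x)=0\}$. Adding the two inequalities gives
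$$\int_{t_0}^\infty W(x(t))\,dt<\infty. \tag{2}$$

The result of [1] follows. It is stated together with the boundedness hypothesis of the invariance-like principle used in its proof.

**Theorem 1** [1]. *Let the closed-loop right-hand side be bounded on $D$, uniformly in time. Let $V_1+V_2$ be locally Lipschitz, with $W_1(x)\le V_1+V_2\le W_2(x)$ for continuous positive definite $W_1,W_2$. Let $B_r=\{\|x\|\le r\}\subset D$ and $c<\min_{\|x\|=r}W_1$. Then every Filippov solution starting in $\{x\in B_r:W_2(x)\le c\}$ stays in $B_r$ and approaches $E$.*

Confinement to $B_r$ uses only that $V_1+V_2$ does not increase. It therefore suffices to study a solution that stays in a compact convex set $\mathcal K\subset D$.

**Definition 1** (cf. [14,21]). The system $H_1$ is *shifted passive* at $(x^*,e^*,y^*)$ if, while $x$ is in some neighbourhood of $x^*$,
$$W_3(x)\le V^*(x,t)\le W_4(x),\qquad \dot V^*\le(e_1-e^*)^T(y_1-y^*).$$
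Here $V^*$ is locally Lipschitz, and $W_3,W_4$ are continuous, zero at $x^*$ and positive elsewhere.

## 3 Passivity Theorem with Convergence to a Point

### 3.1 System Description and Assumptions

Write the closed loop with $m\ge0$ scalar channels displayed:
$$\dot x=f(t)-G(x)\eta(t),\qquad f(t)\in F(x(t),t),\qquad \eta=\sum_{j=1}^m b_j\psi_j,\qquad v_j(x)=b_j^Th(x). \tag{3}$$
The vectors $b_j\in\mathbb R^p$ are constant and may be linearly dependent. The drift $f$ is measurable and the forces $\psi_j$ are locally integrable. In mechanics, $v_j$ is the slip rate of contact $j$. No law is prescribed for $\psi_j$, so it may depend on time, on the state, or on internal variables of $H_2$ not listed in $x$.

**Assumption 1.** The map $F$ has nonempty values and is bounded on $\mathcal K\times[0,\infty)$. The matrix $G$ is continuous, $h:D\to\mathbb R^p$ is $C^1$, and for some $\alpha>0$
$$\lambda^Th'(x)G(x)\lambda\ge\alpha\|\lambda\|^2\qquad(x\in\mathcal K,\ \lambda\in\mathbb R^p). \tag{4}$$
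Either $G$ is constant or $\eta$ is bounded.

**Assumption 2.** The measure $\Pi(I)=\int_I\sum_j|v_j\psi_j|\,dt$ is finite on $[t_0,\infty)$.

Call the loop *fully resolved* if $y_1=h(x)$ and $y_2=\eta$. In that case (1) gives $\int_{t_0}^t\sum_jv_j\psi_j\le V_1|_{t=t_0}$. Assumption 2 then holds as soon as every channel returns finite energy, that is, the negative part of each $v_j\psi_j$ is integrable. In particular it holds for every *channelwise dissipative* feedback, meaning $v_j\psi_j\ge0$ for all $j$.

For $S\subset\{1,\dots,m\}$ let $L_S=\operatorname{span}\{b_j:j\in S\}$, and let $S(x)=\{j:v_j(x)=0\}$. In the spirit of [6], define the limit drift
$$F_\infty(x)=\bigcap_{\epsilon>0}\overline{\operatorname{co}}\bigcup\{F(x',t):x'\in\mathcal K,\ \|x'-x\|\le\epsilon,\ t\ge1/\epsilon\}.$$
It is nonempty, compact and convex. By compactness, $F(x',t)$ lies in any prescribed neighbourhood of $F_\infty(x)$ when $x'$ is near $x$ and $t$ is large.

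An *ideal motion* is a Lipschitz curve $\zeta$, defined on an interval and with values in $E\cap\mathcal K$, such that
$$\dot\zeta\in F_\infty(\zeta)-G(\zeta)L_{S(\zeta)}. \tag{5}$$
Thus a channel exerts force only while it is at rest. A *locked motion* is an ideal motion along which $S(\zeta)$ does not change. The empty set is allowed as a value of $S(\zeta)$.

**Assumption 3.** Every locked motion is constant.

This condition involves $2^m$ modes and does not involve the forces $\psi_j$. The constant ideal motions form the set of *rest points*
$$\mathcal R=\{x\in E\cap\mathcal K:F_\infty(x)\cap G(x)L_{S(x)}\ne\emptyset\}.$$
A rest point $x^*$ is *regular* if $F_\infty(x^*)$ is a singleton. Since $G(x^*)$ is injective by (4), there is then a unique *load* $\ell\in L_{S(x^*)}$ with $F_\infty(x^*)=\{G(x^*)\ell\}$.

### 3.2 Two Lemmas

The first lemma replaces a bound on the forces.

**Lemma 1.** *Let $G$ be constant and let (4) hold. There is a constant $C_0$, depending only on $G,h,\mathcal K$ and the $b_j$, with the following property. If $x:I\to\mathcal K$ solves $\dot x=f-G\sum_jb_j\psi_j$ on a compact interval $I$, and $r>0$ satisfies*
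$$\int_I\|f\|\,dt+\sum_j\int_{I\cap\{|v_j|\ge r\}}|\psi_j|\,dt\le r, \tag{6}$$
*then $\operatorname{diam}x(I)\le C_0r$.*

**Proof.** Call channel $j$ *low* on a compact subinterval $J$ if $|v_j|<r$ somewhere on $J$. We prove by induction on $k$ that $\operatorname{diam}x(J)\le\kappa_kr$ whenever at most $k$ channels are low on $J$.

Let $S$ be the set of low channels. By (6), for $s,t\in J$,
$$x(t)-x(s)=G\lambda+d,\qquad \lambda\in L_S,\quad \|d\|\le cr. \tag{7}$$
Here and below, $c$ depends only on the listed data. This settles $k=0$.

For $k\ge1$, let $\Lambda$ be a common Lipschitz constant of the $v_j$ on $\mathcal K$, and put $a=2+\Lambda\kappa_{k-1}$. Suppose that $|v_j|\ge ar$ somewhere on $J$, for some $j\in S$. Then there is a subinterval on which $|v_j|\ge r$, with value $r$ at one end and at least $ar$ at the other. At most $k-1$ channels are low on it. Hence $(a-1)r\le\Lambda\kappa_{k-1}r$, a contradiction.

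Thus $|v_j|<ar$ on $J$ for all $j\in S$. Write $\lambda=\sum_{j\in S}\lambda_jb_j$ with $\sum|\lambda_j|\le c\|\lambda\|$. Integrating $h'$ along the segment from $x(s)$ to $x(t)$, and using (4) and (7), gives
$$\alpha\|\lambda\|^2-cr\|\lambda\|\le\lambda^T\big(h(x(t))-h(x(s))\big)\le car\|\lambda\|.$$
So $\|\lambda\|\le c(1+a)r/\alpha$, and (7) completes the induction. ∎

Under Assumption 1 it follows that
$$\|x(t)-x(s)\|\le C\big(t-s+\sqrt{\Pi([s,t])}\big),\qquad s<t. \tag{8}$$
This is immediate if $\eta$ is bounded. If $G$ is constant, apply Lemma 1 with $r=2\bar f(t-s)+\sqrt{2\Pi([s,t])}$, where $\bar f>0$ bounds $F$.

The second lemma describes the limits of translated and of magnified pieces of the solution.

**Lemma 2.** *Let Assumption 1 hold. Let $T>0$, $t_k\to\infty$ and $x(t_k)\to x^*$. Let either $r_k\equiv1$ or $0<r_k\to0$, and put $r=\lim r_k$. Suppose that $\Pi(I_k)/r_k^2\to0$, where $I_k=[t_k-Tr_k,t_k+Tr_k]$. Then, along a subsequence and uniformly on $[-T,T]$,*
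$$\frac{x(t_k+r_ks)-x(t_k)}{r_k}\to z(s),\qquad \frac{v_j(x(t_k+r_ks))}{r_k}\to\nu_j(s).$$
*The curve $z$ is $C$-Lipschitz, and each $\nu_j$ is Lipschitz or identically $\pm\infty$. With $\zeta=x^*+rz$ and $\Sigma(s)=\{j:\nu_j(s)=0\}$,*
$$\dot z(s)\in F_\infty(\zeta(s))-G(\zeta(s))L_{\Sigma(s)}\quad\text{a.e.} \tag{9}$$
*If $r=1$, then $\nu_j=v_j(\zeta)$. If $r=0$, then $\nu_j=\nu_j(0)+b_j^Th'(x^*)z$.*

**Proof.** By (8), the rescaled curves satisfy $\|z_k(s)-z_k(s')\|\le C|s-s'|+o(1)$ uniformly, and $z_k(0)=0$. The Arzelà–Ascoli theorem gives $z$. Pass to a further subsequence along which each $v_j(x(t_k))/r_k$ converges in $[-\infty,\infty]$. The assertions about $\nu_j$ follow because $h$ is $C^1$.

Let $s\in(-T,T)$ be a point of differentiability of $z$, and let $\epsilon>0$. Put $J_k=t_k+r_k[s,s+\tau]$. For every small $\tau>0$ there is $c>0$ such that, for large $k$, the following hold on $J_k$:

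- $f(t)$ is within $\epsilon$ of $F_\infty(\zeta(s))$;
- $\|(G(x(t))-G(\zeta(s)))\eta(t)\|\le\epsilon$, under either alternative of Assumption 1;
- $|v_j|\ge cr_k$ for all $j\notin\Sigma(s)$.

The last property gives $r_k^{-1}\int_{J_k}|\psi_j|\le\Pi(I_k)/(cr_k^2)\to0$ for $j\notin\Sigma(s)$. Integrate (3) over $J_k$, divide by $r_k\tau$ and let $k\to\infty$. The quotient $(z(s+\tau)-z(s))/\tau$ is then within $2\epsilon$ of the closed convex set in (9). Let $\tau\to0$ and then $\epsilon\to0$. ∎

### 3.3 Main Theorem

**Theorem 2.** *Let $H_1$ and $H_2$ satisfy (1). Let $x(t)\in\mathcal K$ be a closed-loop solution of the form (3) for which Assumptions 1 and 2 hold.*

*(i) Every point of $\Omega$ lies on an ideal motion $\zeta:\mathbb R\to\Omega$. In particular, $W(x(t))\to0$ and $x(t)$ approaches $E$.*

*(ii) If Assumption 3 also holds, then $\Omega\subset\mathcal R$. Moreover, every regular $x^*\in\Omega$, with load $\ell$, has a neighbourhood $U$ such that*
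$$\int_{\{t:\,x(t)\in U\}}\big|(\eta-\ell)^T(h(x)-h(x^*))\big|\,dt<\infty. \tag{10}$$

*(iii) Let Assumption 3 hold and let the loop be fully resolved. If $H_1$ is shifted passive at $(x^*,-\ell,h(x^*))$ for one regular $x^*\in\Omega$, then $x(t)\to x^*$. In particular, $x(t)$ converges if all rest points are regular and $H_1$ is shifted passive at each of them.*

**Proof.** *Step 1: limit motions.* Let $t_k\to\infty$ and $x(t_k)\to x^*$. By Assumption 2, Lemma 2 applies with $r_k\equiv1$ and any $T$. A diagonal subsequence of $x(t_k+\cdot)$ converges locally uniformly to a Lipschitz curve $\zeta:\mathbb R\to\Omega$. This curve satisfies (5) and $\zeta(0)=x^*$. By (2) and continuity, $W(\zeta)\equiv0$. This proves (i).

*Step 2: the limit motions are constant.* From now on Assumption 3 holds. Let $Z$ be the closed set of times at which $\zeta$ is not locally constant, and suppose $Z\ne\emptyset$. Choose $s_0\in Z$ for which $S_0=S(\zeta(s_0))$ has the fewest elements. On a small open interval $J\ni s_0$ we have $S(\zeta(s))\subset S_0$, with equality on $J\cap Z$. If $s\in J\setminus Z$, then $\zeta$ is constant between $s$ and the first point of $Z$ in the direction of $s_0$, so equality holds at $s$ too. Hence $\zeta|_J$ is a locked motion and is constant. This contradicts $s_0\in Z$.

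Therefore $\Omega\subset\mathcal R$. Since every sequence $t_k\to\infty$ has a subsequence as in Step 1, we also obtain
$$\sup_{|s|\le T}\|x(t+s)-x(t)\|\to0\quad\text{as }t\to\infty,\text{ for every }T>0. \tag{11}$$

*Step 3: a peak of loaded slip costs energy.* Fix a regular $x^*\in\Omega$. Steps 3 and 4 show that, for some $\sigma>0$,
$$\int_{\{t:\,\|x(t)-x^*\|\le\sigma\}}|\ell^Th(x(t))|\,dt<\infty. \tag{12}$$
We may assume $\ell\ne0$. Define
$$\rho(x)=\min_{S:\,\ell\in L_S}\ \max_{j\in S}|v_j(x)|.$$
This is the least rate such that the channels not exceeding it can carry the load. The function $\rho$ is continuous and $\rho(x^*)=0$. Expanding $\ell$ in each admissible family $S$ gives $|\ell^Th|\le c_1\rho$ for some $c_1>0$. Put
$$c_2=\alpha\min_{S:\,\ell\notin L_S}\operatorname{dist}(\ell,L_S)^2>0,$$
and fix $T>2c_1/c_2$.

Write $\rho(t)=\rho(x(t))$ and $I_t=[t-T\rho(t),t+T\rho(t)]$. Call $t$ a *peak time* if $\rho(t)>0$ and $\rho\le2\rho(t)$ on $I_t$. We claim that there are $\sigma,\epsilon>0$ and $t_1\ge t_0$ such that
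$$\Pi(I_t)\ge\epsilon\rho(t)^2\quad\text{for every peak time }t\ge t_1\text{ with }\|x(t)-x^*\|\le2\sigma. \tag{13}$$

Otherwise there are peak times $t_k\to\infty$ with $x(t_k)\to x^*$ and $\Pi(I_{t_k})/r_k^2\to0$, where $r_k=\rho(t_k)\to0$. Apply Lemma 2. The functions $\rho(t_k+r_ks)/r_k$ converge to
$$\bar\rho(s)=\min_{S:\,\ell\in L_S}\max_{j\in S}|\nu_j(s)|,$$
which is continuous, with $\bar\rho(0)=1$ and $\bar\rho\le2$. The functions $\ell^Th(x(t_k+r_ks))/r_k$ are bounded by $2c_1$. Along a further subsequence they converge to
$$w(s)=w(0)+\ell^Th'(x^*)z(s),\qquad |w|\le c_1\bar\rho\le2c_1.$$

By (9) and regularity, $\dot z=G(x^*)(\ell-\lambda(s))$ with $\lambda(s)\in L_{\Sigma(s)}$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence, for almost every $s$, we have $b_j^Th'(x^*)\dot z=0$ for all $j\in\Sigma(s)$, and so $\lambda^Th'(x^*)\dot z=0$. Consequently
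$$\dot w=(\ell-\lambda)^Th'(x^*)G(x^*)(\ell-\lambda)\ge\alpha\|\ell-\lambda\|^2.$$
Thus $w$ is nondecreasing. Where $\bar\rho>0$ we have $\ell\notin L_{\Sigma(s)}$, so $\dot w\ge c_2$ there. In particular, $w$ is strictly increasing near $0$.

If $w(0)\ge0$, then $w>0$ on $(0,T]$. So $\bar\rho>0$ there, and $w(T)\ge c_2T>2c_1$. If $w(0)<0$, the same argument on $[-T,0]$ gives $w(-T)<-2c_1$. Both cases contradict $|w|\le2c_1$, and (13) follows.

*Step 4: covering by peaks.* Peak times are found by the doubling device familiar from blow-up analysis (see [22]). Let $R=\max_{\mathcal K}\rho$. By (11), there is $t_2\ge t_1+2TR$ such that $\|x(t')-x(t)\|\le\sigma$ whenever $t\ge t_2$ and $|t'-t|\le TR$. Let
$$\mathcal A=\{t\ge t_2:\|x(t)-x^*\|\le\sigma,\ \rho(t)>0\}.$$
Given $t\in\mathcal A$, set $s_0=t$. As long as $s_k$ is not a peak time, choose $s_{k+1}\in I_{s_k}$ with $\rho(s_{k+1})>2\rho(s_k)$. Then
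$$|s_k-t|\le T\sum_{i<k}\rho(s_i)<T\rho(s_k)\le TR.$$
Since $\rho$ is bounded, the process ends at a peak time $t'$. The time $t$ lies in the interior of $I_{t'}$, and (13) applies to $t'$. Therefore
$$\int_{I_{t'}}\rho\,dt\le4T\rho(t')^2\le\frac{4T}{\epsilon}\,\Pi(I_{t'}).$$

A compact subset of $\mathcal A$ is covered by the interiors of finitely many such intervals. In a minimal subcover, no point belongs to more than two of them. By inner regularity of Lebesgue measure,
$$\int_{\mathcal A}\rho\,dt\le\frac{8T}{\epsilon}\,\Pi([t_0,\infty))<\infty.$$
This proves (12).

*Step 5: the shifted supply.* Near $x^*$ we have $|v_j(x)-v_j(x^*)|\le|v_j(x)|$ for every $j$. This is an equality if $v_j(x^*)=0$, and follows from continuity otherwise. Also $\ell^Th(x^*)=0$, because $\ell\in L_{S(x^*)}$. Hence, near $x^*$,
$$\big|(\eta-\ell)^T(h(x)-h(x^*))\big|\le\sum_j|v_j\psi_j|+|\ell^Th(x)|.$$
Assumption 2 and (12) now give (10).

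*Step 6: convergence.* Take any $\delta>0$ such that the closed ball of radius $\delta$ about $x^*$ lies in $U$ and in the neighbourhood of Definition 1. Let $\beta>0$ be the minimum of $W_3$ on its boundary. Since $x^*\in\Omega$, there is a time $s$ such that $x(s)$ is inside the ball, $W_4(x(s))<\beta/2$, and the part of the integral (10) after $s$ is below $\beta/2$. Integrating the inequality of Definition 1 gives $V^*<\beta$ for as long as $x$ stays in the closed ball. So $x$ never reaches the boundary. As $\delta$ is arbitrarily small, $x(t)\to x^*$. ∎

**Remark 1.** Theorem 1 is the case $m=p=0$ of part (i), with $\mathcal K=B_r$ and $F$ the Filippov map of the closed loop. When channels are displayed and $G$ is constant, the right-hand side need not be bounded in time.

**Remark 2.** Part (iii) assumes neither monotonicity nor shifted passivity of $H_2$, and no lower bound on its forces. Estimate (10) takes the place of these hypotheses.

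## 4 An Exact Criterion for Port-Hamiltonian and Linear Plants

Consider the loop
$$\dot x=Q\nabla V_1(x)-B\psi,\qquad v=B^T\nabla V_1(x),\qquad v_j\psi_j\ge0\quad(j=1,\dots,m). \tag{14}$$
The matrices are constant, $Q+Q^T\le0$, and $B$ has arbitrary rank. The energy $V_1\ge0$ is $C^2$ and radially unbounded, and its Hessian is everywhere positive definite. Taking $V_1=\frac12x^TPx$ and $A=QP$ gives every linear plant without feedthrough that is passive with a positive definite quadratic storage.

Let $B_S$ consist of the columns of $B$ indexed by $S$. The plant *locked on $S$* is
$$\dot x=Q\nabla V_1(x)-B_S\psi_S,\qquad B_S^T\nabla V_1(x)=0. \tag{15}$$

**Theorem 3.** *For the loop (14), consider the following statements.*

*(a) For every $S$, including $S=\emptyset$, each solution of (15) on an interval along which $V_1$ is constant is itself constant.*

*(b) Every solution of (14), with any locally integrable $\psi$, converges.*

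*(c) Every solution converges under each Coulomb law $\psi_j\in\mu_j\operatorname{sign}(v_j)$ with constants $\mu_j\ge0$.*

*Then (a)⇒(b)⇒(c). If $V_1$ is real analytic, the three statements are equivalent. If $V_1=\frac12x^TPx$, they are also equivalent to:*

*(d) There is no set $S$, real $\omega\ne0$ and nonzero $\xi\in\mathbb C^n$ with $B_S^TP\xi=0$ and $(i\omega I-A)\xi$ in the complex range of $B_S$.*

**Proof.** *(a)⇒(b).* Put $W=-\nabla V_1^TQ\nabla V_1$. Since $\dot V_1=-W-v^T\psi\le0$, the solution stays in a ball. Factor $B=G[b_1,\dots,b_m]$ with $G$ injective, and let $h=G^T\nabla V_1$. Regard the plant as having input $-\eta$ and output $h$. The loop is then fully resolved, with $\varphi_1=W$ and $V_2=\varphi_2=0$.

Since $h'G=G^T\nabla^2V_1G>0$, Assumptions 1 and 2 hold. Also $F_\infty=\{Q\nabla V_1\}$, so all rest points are regular. A locked motion solves (15) and has $\dot V_1=-W=0$. Thus (a) gives Assumption 3.

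At a point with $Q\nabla V_1(x^*)=G\ell$, use the shifted storage of [21],
$$V^*(x)=V_1(x)-V_1(x^*)-\nabla V_1(x^*)^T(x-x^*).$$
It is positive for $x\ne x^*$. With $\Delta=\nabla V_1(x)-\nabla V_1(x^*)$,
$$\dot V^*=\Delta^TQ\Delta-(\eta-\ell)^T(h(x)-h(x^*)). \tag{16}$$
The plant is therefore shifted passive, and Theorem 2(iii) gives (b). The implication (b)⇒(c) is immediate.

*(c)⇒(a) for analytic $V_1$.* Let the columns of $\hat B$ be a basis of the range of $B_S$. Differentiating the constraint shows that solutions of (15) follow the analytic vector field
$$X_S=Q\nabla V_1-\hat B(\hat B^T\nabla^2V_1\hat B)^{-1}\hat B^T\nabla^2V_1\,Q\nabla V_1,$$
where the second term is absent if that range is zero. This field preserves the constraint.

Continue forward, along $X_S$, a solution on which $V_1$ is constant. By analyticity $V_1$ remains constant. So the solution is global and bounded, and $W=0$ along it. The force $\psi_S$ can be chosen bounded. Hence the solution obeys a Coulomb law with $\mu_j$ large on $S$ and zero elsewhere.

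By (c), it converges to a point $x^*$. There $X_S=0$, $W=0$ and $B_S^T\nabla V_1=0$, so $Q\nabla V_1(x^*)=G\ell$ with $\ell\in L_S$. Now $W=0$ means $(Q+Q^T)\nabla V_1=0$, so the first term of (16) vanishes. The second vanishes because $\eta-\ell\in L_S$. Thus $V^*$ is constant and tends to zero, which gives $x\equiv x^*$.

*(a)⇔(d).* For quadratic $V_1$, the field $X_S$ is a linear map of $\ker B_S^TP$ into itself. This kernel meets the range of $B_S$ only at zero. Hence the vectors $\xi$ in (d) are exactly the eigenvectors of that map with eigenvalue $i\omega$.

Such a vector yields a nonconstant periodic solution, on which the nonincreasing function $V_1$ is constant. Conversely, a solution with constant $V_1$ extends by analyticity to one that is bounded on $\mathbb R$. It is then a sum of eigenmodes with eigenvalues on the imaginary axis. Under (d) it is constant. ∎

**Remark 3.** For analytic plants in this class, constant Coulomb laws thus decide convergence for all time-varying, unbounded and history-dependent dissipative laws. Damping of every coordinate is not required. For example, take two masses joined to each other and to two walls by springs, with a damper on the first mass only. Condition (d) holds for a contact on the second mass. It fails for a contact on the first, since locking that mass leaves the second undamped.

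**Remark 4.** Suppose that $h=0$ on $E$. Then (a)⇒(b) remains true if the plant has an additional term $-Gd$, where $d$ may be time-varying and set-valued, with $h^Td\ge0$ and $\|d\|\le c\|h\|$. Indeed, $F_\infty$ is unchanged on $E$, while $\dot V_1$ and (16) only gain the term $-h^Td$.

## 5 Accumulated Slip under Coulomb Friction

The mechanical model of [1], before its change of origin and with nonnegative effective normal stresses, has the form
$$\dot q=v,\qquad M\dot v=-Kq-Hv-\psi,\qquad v_j\psi_j\ge0\quad(j=1,\dots,n). \tag{17}$$
The matrices $M,K,H$ are symmetric and positive definite. This is (14) with state $(q,Mv)$, and (a) holds because constant energy forces $v=0$. By Theorem 3, the displacement converges for every friction coefficient and every admissible pressure history.

The model also contains the accumulated slip $\int|v_j|\,dt$. In [1] this is kept finite by including it in the storage function and adding feedback to compensate for it. The next theorem decides when the sign condition alone is enough. Part (a) is an inertial counterpart of the absolute convergence of products of projections [19].

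**Theorem 4.** *(a) If $M$ is diagonal, there is $C=C(M,K,H)$ such that every solution of (17) satisfies*
$$\int_{t_0}^\infty\|v\|\,dt\le C\big(\|q(t_0)\|+\|v(t_0)\|\big).$$

*(b) If $M$ is not diagonal, there are bounded piecewise continuous $\mu_j(t)\ge0$ and a solution of (17) with $\psi_j\in\mu_j(t)\operatorname{sign}(v_j)$ and $\int_{t_0}^\infty\|v\|\,dt=\infty$.*

**Proof.** Write $g=-Kq$, $x=(q,v)$ and $\|x\|_e^2=q^TKq+v^TMv$.

*(a)* Allow an integrable perturbation $d=(d_1,d_2)$:
$$\dot q=v+d_1,\qquad M\dot v=g-Hv-\psi+Md_2,\qquad v_j\psi_j\ge0. \tag{18}$$
We prove by induction on $n$ that, on any compact interval $I=[a,b]$,
$$\int_I\|v\|\,dt\le C\Big(\|x(a)\|_e+\int_I\|d\|_e\,dt\Big). \tag{19}$$
The case $n=0$ is empty. The energy balance is
$$\tfrac12\tfrac{d}{dt}\|x\|_e^2+v^THv+\sum_j|v_j\psi_j|\le\|x\|_e\|d\|_e. \tag{20}$$

*Unit scale.* Suppose first that $\frac12\le\|x\|_e\le2$ on $I$ and $\int_I\|d\|_e\le1$. We show that $\int_I\|v\|\le C$. By (20), $\int_I(\|v\|^2+\sum_j|v_j\psi_j|)\le C$.

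For $r>0$, let $\chi$ be an odd nondecreasing $C^1$ function equal to $1$ on $[r,\infty)$. Since $M$ is diagonal,
$$\frac{d}{dt}\Big[\tfrac12M_{jj}\chi(g_j)v_j|v_j|\Big]=\chi(g_j)g_j|v_j|-\chi(g_j)|v_j|(Hv+\psi-Md_2)_j+\tfrac12M_{jj}\chi'(g_j)\dot g_jv_j|v_j|.$$
The bracket is bounded. The last two terms are at most $C_r(\|v\|^2+|v_j\psi_j|+\|d\|_e)$ in absolute value, where $C_r$ may depend on $r$. Since $\chi(g_j)g_j\ge0$, integration gives
$$\sum_j\int_{I\cap\{|g_j|\ge r\}}|v_j|\,dt\le C_r.$$

Apply Lemma 1 to $\dot g=-Kd_1-Kv$, with $G=K$, $h(g)=g$ and the unit vectors as $b_j$. The velocities now play the role of the forces. We can cut $I$ into subintervals on each of which (6) holds, and their number is bounded in terms of $r,M,K,H$. On each of them $g$ varies by at most $C_0r$, with $C_0$ independent of $r$. Fix $r$ so small that $\max_j|g_j|\le(1+C_0)r$ implies $q^TKq\le\frac18$. Each subinterval is of one of two types.

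- Every $|g_j|$ is below $r$ somewhere. Then $v^TMv\ge\frac18$ throughout, so $\int\|v\|\le C\int\|v\|^2\le C$.
- Some $|g_i|$ is at least $r$ throughout. Then $\int|v_i|\le r$ by (6). Let $N$ be the set of the other indices. Since $M_{Ni}=0$, the pair $(-K_{NN}^{-1}g_N,v_N)$ solves (18) with matrices $M_{NN},K_{NN},H_{NN}$ and a perturbation bounded by $C(|v_i|+\|d\|_e)$. The induction hypothesis gives $\int\|v_N\|\le C$.

Summing over the subintervals proves the unit-scale bound.

*All scales.* Suppose that $x\ne0$ on $I$. Set $\tau_0=a$ and $R_k=\|x(\tau_k)\|_e$. Let $\tau_{k+1}$ be the first time $t>\tau_k$ at which $\|x\|_e=R_k/2$, or $\int_{\tau_k}^t\|d\|_e=R_k$, or $t=b$. By (20), $\frac{d}{dt}\|x\|_e\le\|d\|_e$, so $R_k/2\le\|x\|_e\le2R_k$ on this stage. Dividing $(x,\psi,d)$ by $R_k$ shows that the stage contributes at most $CR_k$ to $\int\|v\|$.

If $\tau_{k+1}<b$, then $R_{k+1}\le R_k/2+2\int_{\tau_k}^{\tau_{k+1}}\|d\|_e$. Summing over the stages gives
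$$\sum_kR_k\le2R_0+4\int_I\|d\|_e.$$
There are finitely many stages, because $R_k\ge\min_I\|x\|_e>0$. This proves (19) when $x\ne0$ on $I$.

In general, exhaust each component of $\{t\in I:x(t)\ne0\}$ by compact intervals and add the estimates. The initial term tends to zero except in a component containing $a$. This proves (19), and $d=0$ gives (a).

*(b)* After renumbering and changing the sign of a coordinate, $M_{12}>0$. We prescribe $v$, keep $v_j=0$ for $j\ge3$, and define $\psi=g-Hv-M\dot v$. The sign condition has to be checked only for moving coordinates.

Put $\theta=M_{12}/(2M_{22})$, and fix $\gamma>0$ with $\gamma(M_{11}+\theta M_{12})\le\frac14$. Let $\epsilon_k=\epsilon/k$, with $\epsilon>0$ small. Start at rest with $g_1=1$ and $g_2=0$. Cycle $k\ge1$ starts at rest with $|g_2|\le\epsilon_k$ and has four phases.

1. For a time $\epsilon_k/\gamma$, take $(\dot v_1,\dot v_2)=(\gamma,0)$.
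2. For the same time, take $(\dot v_1,\dot v_2)=(-\gamma,\theta\gamma)$. At the end, $v_1=0$ and $v_2=\theta\epsilon_k$.
3. Keep $v_1=0$ and $\psi_2=0$. Then $M_{22}\dot v_2=g_2-H_{22}v_2$ and $\dot g_2=-K_{22}v_2$, which is exponentially stable. Wait at least one time unit, and long enough for phase 4 to end with $|g_2|\le\epsilon_{k+1}$.
4. Keep $v_1=0$ and take $\dot v_2=-\gamma\operatorname{sign}(v_2)$ until $v_2=0$.

Throughout cycle $k$ we have $\|v\|+|g_2|\le C\epsilon_k$, with $C$ independent of $k$ and of $\epsilon\le1$. Moreover,
$$\frac{d}{dt}\Big(g_1-\frac{K_{12}}{K_{22}}g_2\Big)=-\Big(K_{11}-\frac{K_{12}^2}{K_{22}}\Big)v_1,\qquad \int|v_1|\,dt=\sum_k\frac{\epsilon_k^2}{\gamma}.$$
Hence $g_1=1+O(\epsilon)$ at all times, and $q$ is bounded.

In phases 1 and 2, $v_1\ge0$ and $\psi_1\ge\frac34-O(\epsilon)$. In phase 2, $v_2\ge0$ and $\psi_2=\gamma M_{12}/2+O(\epsilon)$. In phase 4, $\psi_2=\gamma M_{22}\operatorname{sign}(v_2)+O(\epsilon)$. So $v_j\psi_j\ge0$ for small $\epsilon$. The force $\psi$ is bounded and piecewise continuous, and we take $\mu_j=|\psi_j|$.

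In phase 3, $v_2$ starts at $\theta\epsilon_k$ and $|\dot v_2|\le C\epsilon_k$. The slip in this phase is thus at least $c\epsilon_k$, for a fixed $c>0$. Since $\sum_k\epsilon_k=\infty$, the total slip is infinite. ∎

**Remark 5.** The solution in (b) converges along a curve of infinite length. Theorems 2 and 3 therefore cannot be obtained from a bound on arc length.

## 6 Examples of Nonconvergence

Theorem 3 shows that Assumption 3 cannot be dropped. The three loops below satisfy Assumption 3 and the hypotheses of Theorem 1 on every ball, yet have solutions that do not converge. In the first two, $H_1$ is $\ddot q+\dot q+q=e_1$, $y_1=\dot q$, with $V_1=\frac12(\|q\|^2+\|\dot q\|^2)$. Only Assumption 2 fails in them.

**Example 1 (total dissipation is not enough).** In $\mathbb R^2$ and for $t\ge3$, let
$$q=r(t)(\cos\log t,\sin\log t),\qquad r=1+2/t,\qquad \psi=-(\ddot q+\dot q+q).$$
The function $\|\dot q\|^2=4t^{-4}+r^2t^{-2}$ decreases, so
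$$\dot q^T\psi=-\dot V_1-\|\dot q\|^2\ge 2rt^{-2}-\|\dot q\|^2=t^{-2}-8t^{-4}>0.$$
Thus $q$ solves the loop with the bounded passive memoryless law $y_2=\psi(t)\operatorname{sign}(\psi(t)^Te_2)$. Its limit set is a circle.

**Example 2 (one passive dynamic channel is not enough).** For $t\ge1$, let $q=\sin\log t$ and define $\psi$ as above. The integral $\int_1^t\dot q\psi$ is bounded, because $V_1$ is bounded and $\dot q\in L^2$. Choose $c$ so that $\xi=(c+2\int_1^t\dot q\psi)^{1/2}\ge1$, and put $k(t)=\psi(t)/\xi(t)$. The system $\dot\xi=k(t)e_2$, $y_2=k(t)\xi$ is lossless with storage $\xi^2/2$, and $k$ is bounded. The loop has the nonconvergent solution just constructed.

**Example 3 (passivity of the plant at the origin is not enough).** Let $H_1$ be
$$\dot y_1=-y_1^3+e_1,\qquad \dot\xi_1=-y_1^2\xi_2,\qquad \dot\xi_2=y_1^2\xi_1,$$
with $V_1=\frac12(y_1^2+\|\xi\|^2)$ and $\varphi_1=y_1^4$, and let $y_2=0$. Assumptions 1–3 hold and all rest points are regular. However, $y_1^2=1/(1+2t)$ is not integrable, so a nonzero $\xi$ rotates forever.

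## 7 Conclusions

Under Assumptions 1–3, a fully resolved passive loop converges to one point when the plant is shifted passive at its rest points and these are regular. Apart from the alternative in Assumption 1, the feedback only has to return finite energy through each channel. For the analytic port-Hamiltonian plants of Section 4, and for linear plants in particular, the locking condition is exact. For the viscoelastic model (17) the displacement always converges, while finite slip for all friction laws is equivalent to a diagonal inertia matrix. Convergence to a point for plants with direct feedthrough or with nonzero external inputs has not been treated.
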